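\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{{\rm i}}

\title{Sums of Squares and the Stability of Point Source Identification on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the identification of point sources in the Poisson equation loses stability when the sources lie on a grid of $n^d$ cell centers in the cube $(-1,1)^d$. For full Cauchy data, the logarithm of the best Lipschitz constant has order $n^{d/(d-1)}$. If the Neumann data are known everywhere and the Dirichlet data on two opposite faces, it equals $2\pi\sum_{j\le n/2}\sqrt{s_j}+O(n\log n)$, where $s_j$ is the $j$th positive integer that is a sum of $d-1$ squares. Its order is thus $n^{3/2}(\log n)^{1/4}$ for $d=3$, with the Landau--Ramanujan constant in the leading coefficient, and $n^{3/2}$ for every $d\ge4$. We also find the order for any number of observed pairs of faces. These results determine, up to a logarithm, how far the H\"older exponent of Hu, Jin and Zhou can be raised on grids while the constant stays polynomial in $n$. For arbitrary $\rho$-separated sources at distance at least $\rho/2$ from the boundary, we bound the Lipschitz constant by $\exp(C\rho^{-2}\log\rho^{-1})$, whatever their number. This exponent is sharp up to the logarithm for $d=2$, and a gap remains for $d\ge3$.\\
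\textbf{Key words:} point source identification, partial data, exponential instability, sums of squares
\end{abstract}

\section{Introduction}\label{sec:intro}

Finitely many point sources are determined by the boundary values of their potential and of its normal derivative. The accuracy needed for this grows quickly with the number of sources, and we ask how quickly. Let $\Omega=(-1,1)^d$, $d\ge2$, have outward normal $\nu$, and consider
\begin{equation}\label{problem}
-\Delta u=\mu\quad\mbox{in }\Omega,\qquad \mu=\sum_{j=1}^Mc_j\delta_{\mathbf{x}_j},\quad c_j\in\R,\quad \mathbf{x}_j\in\Omega.
\end{equation}
The data are $\partial_\nu u$ on $\partial\Omega$ and $u$ on $k$ pairs of opposite faces,
\[
\Gamma_k=\{\mathbf{x}\in\partial\Omega:\ |x_i|=1\mbox{ for some }i\le k\},\qquad 1\le k\le d.
\]
The case $k=d$ is that of full Cauchy data.

For full data, El Badia and Ha-Duong \cite{EH00} gave an algebraic reconstruction method. H\"older estimates with an exponent depending on $M$ appear in \cite{EE12,RZ19}. Hu, Jin and Zhou \cite{HJZ} fit the sources together with a neural network by minimizing a least-squares loss $L$. For separated configurations of $M$ and $\widehat M$ sources in a smooth domain, they bound the Hausdorff distance by $CL^{1/(2\max(M,\widehat M))}$ \cite[Theorem 3.1]{HJZ}. When $M$ and $\widehat M$ are comparable, their argument gives a constant $C$ that is polynomial in the inverse separation. Their experiments take place in cubes and include the two-face data $k=1$ \cite[Example 4.1(ii)]{HJZ}. They leave the analysis of partial data open.

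For fixed $M$ and fixed separation the stability is in fact Lipschitz; see Vessella \cite{V92} and, recently, Moradifam \cite[Theorem 4.2]{M26}. The dependence on $M$ then moves into the constant. In \cite{M26} the constant comes from interpolation polynomials with up to $2M-1$ factors. In the transport estimate of Qiu and Yu \cite[Theorem 9]{QY25} it has the form $\exp(CM\eta^{-2})$, where $\eta$ is the separation of the union of the two configurations. These works give upper bounds. We are not aware of an earlier determination of the growth rate for dense configurations in dimension $d\ge3$, or for partial data.

We study this rate on the grid of cell centers
\[
G_n=\{t_0,\ldots,t_{n-1}\}^d,\qquad t_a=-1+\frac{2a+1}{n},
\]
in the spirit of Donoho's model of super-resolution \cite{D92}. The number of sources, the occupied grid points and the intensities are all unknown. Let $\Lambda_k(n)$ be the best constant in the bound of the intensity error by the square root of the loss; see \eqref{eq:Lambda}. There are three contributions.

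First, for two faces we find the exact asymptotics as $n\to\infty$ (Theorem \ref{thm:two}):
\begin{equation}\label{eq:asymp}
\log\Lambda_1(n)\sim\left\{\begin{aligned}
&\frac{\pi}{4}\,n^2,&&d=2,\\
&\frac{\sqrt2\,\pi}{3\sqrt K}\,n^{3/2}(\log n)^{1/4},&&d=3,\\
&\frac{2\pi}{\sqrt{15}}\,n^{3/2},&&d=4,\\
&\frac{\sqrt2\,\pi}{3}\,n^{3/2},&&d\ge5.
\end{aligned}\right.
\end{equation}
Here $K=0.7642\ldots$ is the Landau--Ramanujan constant. The lower bound comes from an explicit stack of uniform layers, which extend to distance $1/n$ from the unobserved faces.

Second, we show that $\log\Lambda_k(n)$ has order $n\tau_k(n)$ for every $k$ (Theorem \ref{thm:k}), where
\begin{equation}\label{eq:tau}
\tau_k(n)=\left\{\begin{aligned}
&n^{1/(d-1)},&&d-k\le1,\\
&(n\sqrt{\log n})^{1/(d-1)},&&d-k=2,\\
&n^{1/(k+1)},&&d-k\ge3.
\end{aligned}\right.
\end{equation}
So the order is unchanged when one pair of faces is omitted, and it increases when two or more pairs are omitted. Put $M=n^d$ and allow constants polynomial in $n$. Up to logarithms, the best H\"older exponent on the grid is then $M^{-1/(d-1)}$ for full data, in place of $M^{-1}$. For two faces and $d\ge3$ it is $M^{-3/(2d)}$ (Corollary \ref{cor:holder}).

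Third, we treat arbitrary $\rho$-separated configurations at distance at least $\rho/2$ from $\partial\Omega$. The grid examples give lower bounds for this class, and we prove the upper bound $\exp(C\rho^{-2}\log\rho^{-1})$ for all $k$ and $M$ (Theorem \ref{thm:off}). For $d\ge3$ the two bounds do not match.

Exponential instability is usually proved by counting the boundary modes that rise above the noise, as in Mandache \cite{M01}, Rondi \cite{R06} and Koch, R\"uland and Salo \cite{KRS21}. Our lower bound for $k=d$ is of this kind. For $d-k\ge2$ that count underestimates the instability. A stack of uniform layers excites the modes $\mathbf m\in\Z^{d-k}$ in a way that depends only on $|\mathbf m|$, so a whole sphere of modes can be silenced at once. What matters is the number of distinct distances in the lattice, as in Erd\H{o}s's grid example \cite{E46}. The spectrum of the torus plays a related role in the decay problems on cylinders of Elton \cite{E17} and Filonov and Krymskii \cite{FK23}. Our upper bounds need a converse: at large radii, no relevant shift of the lattice has fewer distinct distances. We prove this uniformly in the shift.

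Section \ref{sec:constr} constructs the examples, and Section \ref{sec:stab} proves the stability estimates. Section \ref{sec:disc} relates them to the estimate of \cite{HJZ}, and Section \ref{sec:concl} lists open questions. The arithmetic is in Appendix \ref{app}. The positive constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on $d$ unless stated otherwise.

\section{The proposed construction}\label{sec:constr}

\subsection{The loss and the reciprocity gap}
Let $\Phi$ be the fundamental solution of $-\Delta$ in $\R^d$. For $\mu$ as in \eqref{problem} and $v\in H^2(\Omega)$ put $u=v+\Phi*\mu$, and define
\[
E_k(\mu)=\inf_{v\in H^2(\Omega)}\Big(\|\Delta v\|_{L^2(\Omega)}^2+\|u\|_{L^2(\Gamma_k)}^2+\|\partial_\nu u\|_{L^2(\partial\Omega)}^2\Big)^{1/2}.
\]
These are seminorms, and $E_1\le\cdots\le E_d$. If $\mu^*$ is the true source, then $E_k(\widehat\mu-\mu^*)^2$ is the population loss of \cite{HJZ} at the candidate $\widehat\mu$, with the Dirichlet term taken over $\Gamma_k$, minimized over the regular part. We have set the penalty weights to one; other fixed weights change $E_k$ by a bounded factor. Writing $|\mu|_\infty=\max_j|c_j|$, we define
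\begin{equation}\label{eq:Lambda}
\Lambda_k(n)=\sup\Big\{\frac{|\mu|_\infty}{E_k(\mu)}:\ \mu\ne0,\ {\rm supp}\,\mu\subset G_n\Big\}.
\end{equation}

Call a complex valued function $w$ \emph{admissible} if it is harmonic near $\overline\Omega$ and $\partial_\nu w=0$ on $\partial\Omega\setminus\Gamma_k$. We write $\mu(w)=\int w\,{\rm d}\mu$.

\begin{lemma}\label{lem:gap}
Every admissible $w$ satisfies $|\mu(w)|\le C\|w\|_{C^1(\overline\Omega)}E_k(\mu)$.
\end{lemma}
\begin{proof}
Green's formula gives $\mu(w)=\int_\Omega w\Delta v+\int_{\Gamma_k}u\,\partial_\nu w-\int_{\partial\Omega}w\,\partial_\nu u$. Apply the Cauchy--Schwarz inequality and take the infimum over $v$.
\end{proof}

\subsection{Layered sources}
Put $\ell=d-k$ and write $\mathbf x=(\mathbf y,\mathbf z)\in\R^k\times\R^\ell$. For a real measure $b$ on $\{t_0,\ldots,t_{n-1}\}^k$, let $\mu_b$ be the source on $G_n$ with intensity $b(\{\mathbf y\})$ at $(\mathbf y,\mathbf z)$. For $\lambda>0$ let $\Phi_\lambda$ be the decaying fundamental solution of $-\Delta+\lambda^2$ in $\R^k$. Let $\Phi_0$ be the usual one of $-\Delta$ in $\R^k$. We use the convention $\Z^0=\{0\}$.

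\begin{lemma}\label{lem:layer}
With $U_\lambda=\Phi_\lambda*b$,
\[
E_k(\mu_b)\le Cn^\ell\sum_{\mathbf m\in\Z^\ell}\ \max_{\partial(-1,1)^k}\big(|U_{\pi n|\mathbf m|}|+|\nabla U_{\pi n|\mathbf m|}|\big).
\]
\end{lemma}
\begin{proof}
Let $\mathbf 1=(1,\ldots,1)$ and set
\[
u(\mathbf y,\mathbf z)=\Big(\frac n2\Big)^\ell\sum_{\mathbf m\in\Z^\ell}(-1)^{\mathbf m\cdot\mathbf 1}{\rm e}^{\ii\pi n\,\mathbf m\cdot(\mathbf z+\mathbf 1)}\,U_{\pi n|\mathbf m|}(\mathbf y).
\]
The series converges as a distribution, since $\|\Phi_\lambda\|_{L^1}=\lambda^{-2}$ for $\lambda>0$. It converges with all derivatives where $\mathbf y\notin{\rm supp}\,b$. By Poisson summation, $-\Delta u$ is the extension of $\mu_b$ with period $2/n$ in each $z_i$. Hence $v=u-\Phi*\mu_b$ is harmonic near $\overline\Omega$. The function $u$ is real and even about each plane $z_i=\pm1$, so $\partial_\nu u=0$ on $\partial\Omega\setminus\Gamma_k$. On $\Gamma_k$ we estimate the series term by term.
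\end{proof}

\subsection{Nearly invisible sources}
Let $s_1<s_2<\cdots$ be the positive integers that are sums of $d-1$ integer squares. Note that $s_j\le j^2$. Define
\[
S(n)=2\pi\sum_{1\le j\le n/2}\sqrt{s_j}.
\]

\begin{proposition}\label{prop:two}
For $n\ge3$ we have $\log\Lambda_1(n)\ge S(n)-Cn$.
\end{proposition}
\begin{proof}
Let $J=\lfloor(n-3)/2\rfloor$ and $\omega_j={\rm e}^{-2\pi\sqrt{s_j}}$. Give every source in the layer $x_1=t_a$ the intensity $b_a$, where
\[
Q(\omega)=\sum_{a=0}^{n-1}b_a\omega^a=(1-\omega)^2\prod_{j=1}^J(\omega-\omega_j)(1-\omega\omega_j).
\]
Since $|Q(-1)|\ge1$, we have $|\mu_b|_\infty\ge1/n$.

In one dimension $\Phi_0(t)=-|t|/2$ and $\Phi_\lambda(t)={\rm e}^{-\lambda|t|}/(2\lambda)$. Because $Q(1)=Q'(1)=0$, the function $U_0$ vanishes outside $[t_0,t_{n-1}]$. For $\mathbf m\ne0$ put $\lambda=\pi n|\mathbf m|$ and $\omega={\rm e}^{-2\pi|\mathbf m|}$. Then
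\[
2\lambda U_\lambda(-1)=\omega^{1/2}Q(\omega),\qquad
2\lambda U_\lambda(1)=\omega^{1/2}\omega^{n-1}Q(1/\omega)=\omega^{1/2}\omega^{n-2J-3}Q(\omega),
\]
and $|U_\lambda'(\pm1)|=\lambda|U_\lambda(\pm1)|$.

If $|\mathbf m|^2\in\{s_1,\ldots,s_J\}$, then $Q(\omega)=0$. Otherwise $0<\omega<\omega_j$ for all $j\le J$, and so $|Q(\omega)|\le\prod_{j\le J}\omega_j$. Since $\sum_{\mathbf m}{\rm e}^{-\pi|\mathbf m|}<\infty$, Lemma \ref{lem:layer} gives
\[
E_1(\mu_b)\le Cn^{d-1}\prod_{j\le J}\omega_j\le{\rm e}^{-S(n)+Cn}.\qedhere
\]
\end{proof}

For general $k$ we count distinct distances. For $\xi\in\R^\ell$ let
\[
D_\ell(\xi,r)=\#\big(\{|\xi+\mathbf m|:\mathbf m\in\Z^\ell\}\cap[0,r]\big),\qquad D_\ell(r)=D_\ell(0,r).
\]
Clearly $D_0(r)=1$ and $D_1(r)=\lfloor r\rfloor+1$. The theorems of Landau \cite{L08}, Legendre and Lagrange on sums of two, three and four squares give
\begin{equation}\label{eq:squares}
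D_2(r)\sim\frac{Kr^2}{\sqrt{\log r^2}},\qquad D_3(r)\sim\frac56r^2,\qquad D_\ell(r)=\lfloor r^2\rfloor+1\quad(\ell\ge4).
\end{equation}
Hence there is $C_0=C_0(d,k)>0$ such that $\tau=\tau_k(n)$ satisfies, for every fixed $A>0$,
\begin{equation}\label{eq:balance}
(A\tau)^{k-1}D_\ell(A\tau)\sim C_0A^{k-1+\min(\ell,2)}\,n\qquad(n\to\infty).
\end{equation}
The exponent of $A$ is at least one.

\begin{proposition}\label{prop:k}
For large $n$ there is a measure $b$ supported in $|\mathbf y|\le1/8$ with $|\mu_b|_\infty=1$ and $E_k(\mu_b)\le\exp(-cn\tau_k(n))$.
\end{proposition}
\begin{proof}
Let $\kappa=A\tau_k(n)$ and $T=\lceil n\kappa\rceil$, with $A>0$ to be chosen. Let $\mathcal P_\lambda$ be the space of Taylor polynomials at $0$, of degree less than $T$, of real local solutions of $\Delta f=\lambda^2f$ in $\R^k$. The equation expresses each derivative at $0$ through derivatives of no higher order that involve $\partial_1$ at most once. So $\dim\mathcal P_\lambda\le2T^{k-1}$.

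We require $b$ to annihilate $\mathcal P_{\pi n|\mathbf m|}$ for all $|\mathbf m|\le\kappa$. These are at most $2T^{k-1}D_\ell(\kappa)$ linear conditions, and the ball $|\mathbf y|\le1/8$ contains at least $cn^k$ grid points. By \eqref{eq:balance}, a nonzero solution exists for a small fixed $A$ and all large $n$. Normalize it by $|\mu_b|_\infty=1$. Its total variation is then at most $n^k$.

The standard decay of the kernels gives
\begin{equation}\label{eq:kernel}
|\Phi_\lambda(\mathbf y)|+|\nabla\Phi_\lambda(\mathbf y)|\le C{\rm e}^{-\lambda/4}\quad\mbox{for }\tfrac12\le|\mathbf y|\le\sqrt k+1,\quad\lambda\in\{0\}\cup[1,\infty).
\end{equation}
Fix $\mathbf y_0\in\partial(-1,1)^k$ and $\lambda=\pi n|\mathbf m|$ with $|\mathbf m|\le\kappa$. Let $f(\mathbf y)$ be $\Phi_\lambda(\mathbf y_0-\mathbf y)$ or one of its first derivatives. The function $f(\mathbf y)\cos(\lambda s)$ is harmonic, and bounded by $C$, in the ball of radius $1/2$ in $\R^{k+1}$. By the zonal expansion \cite[Chapter 5]{ABR}, its homogeneous part of degree $j$ is at most $C(j+1)^{k-1}4^{-j}$ in the ball of radius $1/8$. Setting $s=0$, we see that $f$ is within $C2^{-T}$ of an element of $\mathcal P_\lambda$ on ${\rm supp}\,b$. Thus
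\[
|U_\lambda(\mathbf y_0)|+|\nabla U_\lambda(\mathbf y_0)|\le Cn^k2^{-T}.
\]
For $|\mathbf m|>\kappa$ we use \eqref{eq:kernel} directly. For large $n$, Lemma \ref{lem:layer} yields
\[
E_k(\mu_b)\le Cn^d\Big(\kappa^\ell2^{-T}+\sum_{|\mathbf m|>\kappa}{\rm e}^{-\pi n|\mathbf m|/4}\Big)\le{\rm e}^{-cn\kappa}.\qedhere
\]
\end{proof}

\section{Stability analysis}\label{sec:stab}

\subsection{Sources on the grid}
A general source on $G_n$ is a sum of cosine patterns in $\mathbf z$. Each pattern excites a shifted lattice $\xi+\Z^\ell$ of modes, and the examples above use $\xi=0$. The next result, proved in Appendix \ref{app}, shows that this is the worst choice.

\begin{proposition}\label{prop:dist}
For each $\ell\ge0$ there is $r_0=r_0(\ell)$ such that
\[
D_\ell(\xi,r)\ge D_\ell(r)\qquad\mbox{for all }r\ge r_0\mbox{ and all }\xi\in\Q^\ell\cap[0,\tfrac12)^\ell.
\]
\end{proposition}

We now reduce the problem to polynomials in one variable. Write $\mathbf x=(x_1,\mathbf x',\mathbf z)\in\R\times\R^{k-1}\times\R^\ell$. Index the points of $G_n$ accordingly by $\mathbf a=(a_1,\mathbf a',\mathbf a'')\in\{0,\ldots,n-1\}^d$, and let $c_{\mathbf a}$ be the intensities of $\mu$. For $\mathbf p\in\{0,\ldots,n-1\}^\ell$ and $\eta\in[0,1]^{k-1}$ put $\xi=\mathbf p/(2n)\in[0,\frac12)^\ell$ and
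\[
Q_{\mathbf p,\eta}(\omega)=\sum_{\mathbf a}c_{\mathbf a}\,\omega^{a_1}{\rm e}^{2\pi\ii\eta\cdot\mathbf a'}\prod_{i=1}^\ell\cos\frac{\pi p_i(a_i''+\frac12)}{n}.
\]
The $n$ vectors $(\cos(\pi p(a+\frac12)/n))_{a}$, $0\le p<n$, are orthogonal, with squared norms at least $n/2$. So inverting the cosine transform in $\mathbf p$ costs at most a factor $2^\ell$ in the maximum norm.

\begin{lemma}\label{lem:nodes}
Let $\mathbf j\in\Z^{k-1}$, $\mathbf m\in\Z^\ell$, $r=(|\eta+\mathbf j|^2+|\xi+\mathbf m|^2)^{1/2}$ and $\omega={\rm e}^{-2\pi r}$. Then
\[
|Q_{\mathbf p,\eta}(\omega)|+|\omega^{n-1}Q_{\mathbf p,\eta}(1/\omega)|\le Cn(1+r){\rm e}^{\pi r}E_k(\mu).
\]
\end{lemma}
\begin{proof}
The two functions
\[
w_\pm(\mathbf x)={\rm e}^{-\pi nr(1\pm x_1)}\,{\rm e}^{\ii\pi n(\eta+\mathbf j)\cdot\mathbf x'}\prod_{i=1}^\ell\cos\big(\pi n(\xi_i+m_i)(z_i+1)\big)
\]
are admissible, and $\|w_\pm\|_{C^1(\overline\Omega)}\le Cn(1+r)$. On $G_n$, the integers $\mathbf j$ and $\mathbf m$ change the oscillating factors only by a constant of modulus one. Hence
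\[
|\mu(w_+)|=\omega^{1/2}|Q_{\mathbf p,\eta}(\omega)|,\qquad|\mu(w_-)|=\omega^{1/2}|\omega^{n-1}Q_{\mathbf p,\eta}(1/\omega)|.
\]
Now apply Lemma \ref{lem:gap}.
\end{proof}

\begin{theorem}\label{thm:two}
For every $d\ge2$, the stability constant of the grid $G_n$ for two-face data satisfies
\[
\log\Lambda_1(n)=2\pi\sum_{1\le j\le n/2}\sqrt{s_j}+O(n\log n)\qquad(n\to\infty).
\]
In particular, \eqref{eq:asymp} holds.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:two}. For the upper bound fix $\mathbf p$ and write $Q=Q_{\mathbf p}$; there is no $\eta$ when $k=1$. Let $J=\lceil n/2\rceil$, and let $r_1<\cdots<r_J$ be the smallest positive values of $|\xi+\mathbf m|$. Since $D_{d-1}(\sqrt{s_j})=j+1$, Proposition \ref{prop:dist} gives
\begin{equation}\label{eq:rj}
r_j\le\max(r_0,\sqrt{s_j})\le Cn.
\end{equation}
The numbers $4n^2r_j^2$ are distinct positive integers. So $r_j\ge1/(2n)$, and $|r_i-r_j|\ge cn^{-3}$ for $i\ne j$. The nodes $\omega_j={\rm e}^{-2\pi r_j}$ therefore satisfy
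\begin{equation}\label{eq:sep}
|\omega_i-\omega_j|\ge cn^{-3}\omega_j\quad(i\ne j),\qquad1-\omega_i\omega_j\ge cn^{-1}.
\end{equation}

For a polynomial $P$ of degree at most $2J-1$ let $P^\sharp(\omega)=\omega^{2J-1}P(1/\omega)$. Lagrange interpolation at the $2J$ points $\omega_j^{\pm1}$ reads
\[
Q=\sum_{i=1}^J\big(Q(\omega_i)L_i+Q^\sharp(\omega_i)L_i^\sharp\big),\qquad
L_i(\omega)=\prod_{j\ne i}\frac{\omega-\omega_j}{\omega_i-\omega_j}\ \prod_{j=1}^J\frac{1-\omega\omega_j}{1-\omega_i\omega_j}.
\]
Lemma \ref{lem:nodes} gives $|Q(\omega_i)|+|Q^\sharp(\omega_i)|\le{\rm e}^{Cn}E_1(\mu)$. The numerator of $L_i$ has coefficients of modulus at most $4^J$. By \eqref{eq:sep} and \eqref{eq:rj}, the coefficients of $L_i$ and $L_i^\sharp$ are bounded by
\[
n^{Cn}\prod_{j=1}^J\omega_j^{-1}\le\exp\big(S(n)+Cn\log n\big).
\]
This bounds the coefficients of every $Q_{\mathbf p}$. Inverting the cosine transform gives $|\mu|_\infty\le\exp(S(n)+Cn\log n)E_1(\mu)$.

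Finally, $s_j=j^2$ for $d=2$. By \eqref{eq:squares}, $s_j\sim K^{-1}j\sqrt{\log j}$ for $d=3$, $s_j\sim6j/5$ for $d=4$, and $s_j=j$ for $d\ge5$. Summation gives \eqref{eq:asymp}.
\end{proof}

When more faces are observed, the free parameter $\eta$ supplies additional nodes.

\begin{theorem}\label{thm:k}
Let $d\ge2$ and $1\le k\le d$, and let $\tau_k$ be given by \eqref{eq:tau}. For all large $n$,
\[
c\,n\tau_k(n)\le\log\Lambda_k(n)\le C\,n\tau_k(n).
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:k}. By Theorem \ref{thm:two} we may assume $k\ge2$. Fix $\mathbf p$ and write $\tau=\tau_k(n)$. Use Proposition \ref{prop:dist} and \eqref{eq:balance} with a large fixed $A$. They provide $n$ distinct pairs $(\mathbf j_i,\sigma_i)$, where $\mathbf j_i\in\Z^{k-1}$ has entries of modulus at most $A\tau$, and $\sigma_i\le A\tau$ is a value of $|\xi+\mathbf m|$. Set
\[
r_i(\eta)=(|\eta+\mathbf j_i|^2+\sigma_i^2)^{1/2}\le C\tau,\qquad\varepsilon=\tfrac14n^{-k-1}.
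\]

Call $\eta$ good if $|r_i(\eta)^2-r_{i'}(\eta)^2|\ge\varepsilon$ for all $i\ne i'$. If $\mathbf j_i=\mathbf j_{i'}$, this inequality always holds, because $4n^2\sigma_i^2$ and $4n^2\sigma_{i'}^2$ are distinct integers. Otherwise the difference is $2\eta\cdot(\mathbf j_i-\mathbf j_{i'})$ plus a constant, and the inequality fails on a set of measure at most $\varepsilon$. So the bad $\eta\in[0,1]^{k-1}$ have measure at most $n^{1-k}/4$.

For good $\eta$, the $n$ nodes ${\rm e}^{-2\pi r_i(\eta)}\in(0,1]$ have mutual distances at least ${\rm e}^{-C\tau}$, since $\log n\le C\tau$. By Lemma \ref{lem:nodes} and Lagrange interpolation, each coefficient $F(\eta)$ of $Q_{\mathbf p,\eta}$ then satisfies
\[
|F(\eta)|\le R:={\rm e}^{Cn\tau}E_k(\mu).
\]
Now $F$ is a trigonometric polynomial with at most $n^{k-1}$ terms, so $\|F\|_{L^\infty}^2\le n^{k-1}\|F\|_{L^2}^2$. Integrating over good and bad $\eta$ separately gives $\|F\|_{L^2}^2\le R^2+\frac14\|F\|_{L^2}^2$. Hence the Fourier coefficients of $F$ are at most $2R$ in modulus. Inverting the cosine transform completes the proof.
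\end{proof}

\subsection{Sources off the grid}
A set is $\rho$-separated if its distinct points are at distance at least $\rho$. We measure errors in locations and intensities together by
\[
\|\mu\|_*=\sup\{|\mu(\varphi)|:\ |\varphi|\le1,\ {\rm Lip}(\varphi)\le1\}.
\]
The next proof uses diagonal dominance, as does \cite[Lemma 3]{QY25}. Close pairs are treated as one object, so the union of the two configurations need not be separated.

\begin{theorem}\label{thm:off}
Let $0<\rho\le1/2$ and $1\le k\le d$. Let $\mu^*$ and $\widehat\mu$ be real sources whose supports are each $\rho$-separated and at distance at least $\rho/2$ from $\partial\Omega$. Then
\begin{equation}\label{eq:off}
\|\widehat\mu-\mu^*\|_*\le\exp(C\rho^{-2}\log\rho^{-1})\,E_k(\widehat\mu-\mu^*).
\end{equation}
The factor on the right cannot be replaced by a number smaller than $\rho\Lambda_k(\lfloor2/\rho\rfloor)$.
\end{theorem}
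\begin{proof}
The grid $G_{\lfloor2/\rho\rfloor}$ satisfies the hypotheses, and sources on it satisfy $\|\mu\|_*\ge\rho|\mu|_\infty$. This proves the last assertion. For \eqref{eq:off} it suffices to take $k=1$ and $\mu=\widehat\mu-\mu^*\ne0$. Let $N=\lceil C_1\rho^{-2}\log\rho^{-1}\rceil$ with $C_1$ large, and put $s=(N+d-2)/2$.

\emph{Step 1: clusters.} Extend $\mu$ to a measure $\widetilde\mu$ on the slab $(-1,1)\times\R^{d-1}$ by repeated even reflection in the planes $x_i=\pm1$, $i\ge2$. An open ball of radius $\rho/2$ contains at most two atoms of $\widetilde\mu$. Group the atoms into pairs $\{\mathbf x_j,\mathbf x_j'\}$ at distance at most $1/N$, and singletons $\{\mathbf x_j\}$. Choose the base points $\mathbf x_j$ consistently under reflection. The $j$th cluster acts on a function $\varphi$ by
\[
\alpha_j\varphi(\mathbf x_j)+\beta_j\frac{\varphi(\mathbf x_j')-\varphi(\mathbf x_j)}{|\mathbf x_j'-\mathbf x_j|}.
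\]
For a singleton the second term is absent, and we set $\beta_j=0$. With $A_j=|\alpha_j|+|\beta_j|$ we have $\|\mu\|_*\le C\rho^{-d}\max_jA_j$.

Let $h(\mathbf x)=x_1+3\in[2,4]$. Choose a cluster in $\Omega$ that maximizes $A_jh(\mathbf x_j)^{-s}$, label it $0$, and put $h_0=h(\mathbf x_0)$. At most one further atom $\mathbf x'$ lies at distance less than $\rho/3$ from $\mathbf x_0$. If it exists, it is either the partner of $\mathbf x_0$ or a singleton.

\emph{Step 2: a peak function.} Choose a unit vector $\mathbf e\perp\mathbf e_1$, with $\mathbf x'-\mathbf x_0\in{\rm span}(\mathbf e_1,\mathbf e)$ if $\mathbf x'$ exists. Put $\mathbf x_*=\mathbf x_0-2h_0\mathbf e_1$ and
\[
q(\mathbf x)=2h_0\frac{(\mathbf x-\mathbf x_*)\cdot(\mathbf e_1+\ii\mathbf e)}{|\mathbf x-\mathbf x_*|^2},\qquad
w_N(\mathbf x)=q(\mathbf x)^N\Big(\frac{2h_0}{|\mathbf x-\mathbf x_*|}\Big)^{d-2}.
\]
Both $w_N$ and $qw_N$ are Kelvin transforms of harmonic polynomials, so they are harmonic away from $\mathbf x_*$. Also $q(\mathbf x_0)=w_N(\mathbf x_0)=1$. The identity $|\mathbf x-\mathbf x_*|^2=|\mathbf x-\mathbf x_0|^2+4h_0h(\mathbf x)$ shows that in the closed slab $|q|+|\nabla q|\le C$ and
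\begin{equation}\label{eq:peak}
|w_N|+|\nabla w_N|\le CNW,\qquad W(\mathbf x)=\Big(\frac{h_0}{h(\mathbf x)}\Big)^s\Big(1+\frac{|\mathbf x-\mathbf x_0|^2}{64}\Big)^{-s}.
\end{equation}

We set $w=({\rm sgn}\,\alpha_0+\gamma(q-1))w_N$. We claim that $\gamma$ can be chosen, with $|\gamma|\le CN$, so that the atoms within $\rho/3$ of $\mathbf x_0$ contribute exactly $A_0$ to $\widetilde\mu(w)$. If there is no $\mathbf x'$, take $\gamma=0$. Otherwise put $\epsilon=|\mathbf x'-\mathbf x_0|$. By the choice of $\mathbf e$,
\[
|q(\mathbf x')-1|=\frac{\epsilon}{|\mathbf x'-\mathbf x_*|}\in\Big[\frac\epsilon9,\frac\epsilon4\Big],\qquad w_N(\mathbf x')=q(\mathbf x')^N|q(\mathbf x')|^{d-2}.
\]
If $\epsilon>1/N$, impose $w(\mathbf x')=0$, which is achieved with $|\gamma|\le9N$. If $\epsilon\le1/N$, impose $w(\mathbf x')={\rm sgn}\,\alpha_0+\epsilon\,{\rm sgn}\,\beta_0$. In this case $|w_N(\mathbf x')^{-1}-1|\le CN\epsilon$, so again $|\gamma|\le CN$. The claim follows.

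\emph{Step 3: the other clusters.} The function $W$ changes by a bounded factor over a distance $1/N$. By \eqref{eq:peak} and the choice of cluster $0$, each remaining cluster contributes to $\widetilde\mu(w)$ at most
\[
CN^2A_jW(\mathbf x_j)\le CN^2A_0\big(1+|\mathbf x_j-\mathbf x_0|^2/64\big)^{-s}.
\]
Here $|\mathbf x_j-\mathbf x_0|\ge\rho/3$. So the total is at most $CN^2\rho^{-d}(1+\rho^2/576)^{-(s-d)}A_0$, which is less than $A_0/2$ when $C_1$ is large. Thus $A_0\le2|\widetilde\mu(w)|$.

Let $\widetilde w$ be the sum of all reflected copies of $w$. The series converges locally uniformly in $x_1>-3$, and its sum is even about the planes $x_i=\pm1$, $i\ge2$. Hence $\widetilde w$ is admissible. Moreover $\mu(\widetilde w)=\widetilde\mu(w)$, and $\|\widetilde w\|_{C^1(\overline\Omega)}\le CN^22^s$ by \eqref{eq:peak}. Lemma \ref{lem:gap} gives
\[
\max_jA_j\le2^sA_0\le CN^24^sE_1(\mu),
\]
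and \eqref{eq:off} follows.
\end{proof}

\section{Consequences and discussions}\label{sec:disc}

We return to estimates of the form used in \cite{HJZ}. Let $\mathcal A_n$ be the set of nonzero sources on $G_n$ whose nonzero intensities lie in $[1,3]$. Write $d_H(\widehat\mu,\mu^*)$ for the Hausdorff distance between the supports.

\begin{corollary}\label{cor:holder}
Let $n$ be large and $\Lambda=\Lambda_k(n)$.
\begin{enumerate}
\item[{\rm(i)}] There are $\mu^*,\widehat\mu\in\mathcal A_n$, with $n^d$ and $n^d-1$ sources, such that $d_H(\widehat\mu,\mu^*)=2/n$ and $E_k(\widehat\mu-\mu^*)=1/\Lambda$. Hence, for $A\ge0$, an estimate $d_H(\widehat\mu,\mu^*)\le n^AE_k(\widehat\mu-\mu^*)^\theta$ on $\mathcal A_n$ forces
\[
\theta\le\frac{(A+1)\log n}{\log\Lambda}.
\]
\item[{\rm(ii)}] All $\mu^*,\widehat\mu\in\mathcal A_n$ satisfy $d_H(\widehat\mu,\mu^*)\le2{\rm e}\sqrt d\,E_k(\widehat\mu-\mu^*)^{1/\log\Lambda}$.
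\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:k}, $E_k$ is a norm on the sources on $G_n$, so the supremum in \eqref{eq:Lambda} is attained at some $\mu$. Scale it so that $|\mu|_\infty=1=\mu(\{\mathbf x_0\})$ for some $\mathbf x_0\in G_n$. Take $\widehat\mu=2\sum_{\mathbf x\in G_n\setminus\{\mathbf x_0\}}\delta_{\mathbf x}$ and $\mu^*=\widehat\mu+\mu$. The assumed estimate becomes $2/n\le n^A\Lambda^{-\theta}$, which proves (i).

For (ii), if the supports differ then $|\widehat\mu-\mu^*|_\infty\ge1$. So $E_k(\widehat\mu-\mu^*)\ge1/\Lambda$, while $d_H\le2\sqrt d$.
\end{proof}

For full data and $M=n^d$, the quantity $\log\Lambda$ has order $M^{1/(d-1)}$. In the plane, the exponent $1/M$ of \cite[Theorem 3.1]{HJZ} is therefore optimal up to a factor $O(\log M)$, as long as the constant is polynomial in $n$. For $d\ge3$ it can be raised on the grid to order $M^{-1/(d-1)}$, and no further apart from that factor. For two faces and $d\ge4$ the corresponding order is $M^{-3/(2d)}$.

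Two hypotheses of \cite{HJZ} deserve comment. The first is that the sources are separated after projection onto consecutive coordinate planes. For $d\ge3$, the grid has this property only in a rotated frame, where the separation can be taken to be $cn^{-1-d/2}$. Indeed, projection onto a random plane shrinks a given vector by a factor below $\epsilon$ with probability at most $C\epsilon^2$, and $G_n$ has fewer than $(2n)^d$ difference vectors. In such a frame, constants polynomial in the inverse separation are polynomial in $n$.

The second is the distance of the sources to the boundary. For full data, the source in Proposition \ref{prop:k} lies in the ball of radius $1/8$, so that lower bound does not rely on sources near $\partial\Omega$. For $k<d$ our examples extend to distance $1/n$ from the unobserved faces. We do not claim the larger rates for sources at a fixed distance from those faces.

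\section{Conclusions}\label{sec:concl}
For sources on a cubic grid, we have found the order of the logarithm of the stability constant for any number of observed pairs of faces, and its exact asymptotics for one pair. Once two or more pairs are unobserved, the answer depends on how many integers are sums of squares. With one observed pair, even the leading coefficient is the same in all dimensions $d\ge5$.

Two questions remain. For arbitrary $\rho$-separated sources and $d\ge3$, the power of $1/\rho$ in the logarithm of the worst constant lies between $d/(d-1)$ and $2$ for full data, and between $3/2$ and $2$ for two faces. We do not know whether grids are the worst configurations. We also do not know whether $\log\Lambda_k(n)/(n\tau_k(n))$ converges when $k\ge2$.

\appendix
\section{Technical estimates}\label{app}

Here we prove Proposition \ref{prop:dist}. Let $P$ be the number of $\mathbf m\in\Z^\ell$ with $|\xi+\mathbf m|\le r$. Let $\mathcal E$ be the number of ordered pairs $(\mathbf m,\mathbf m')$ with $|\xi+\mathbf m|=|\xi+\mathbf m'|\le r$. The Cauchy--Schwarz inequality gives
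\begin{equation}\label{eq:CS}
D_\ell(\xi,r)\ge P^2/\mathcal E.
\end{equation}
For a pair with $\mathbf m\ne\mathbf m'$ write $\mathbf m-\mathbf m'=g\mathbf v$, with an integer $g\ge1$ and a primitive vector $\mathbf v\in\Z^\ell$. Then
\begin{equation}\label{eq:plane}
g|\mathbf v|\le2r,\qquad\mathbf v\cdot(\xi+\mathbf m)=\tfrac12g|\mathbf v|^2.
\end{equation}
Since $|\mathbf v|^2\equiv\mathbf v\cdot\mathbf 1\pmod2$, this requires
\begin{equation}\label{eq:cong}
\mathbf v\cdot(\xi-\tfrac g2\mathbf 1)\in\Z.
\end{equation}

\begin{lemma}\label{lem:three}
As $r\to\infty$, uniformly over $\xi\in\Q^3$ with $2\xi\notin\Z^3$,
\[
D_3(\xi,r)\ge\Big(\frac{512}{49\pi^2}-o(1)\Big)r^2,\qquad\mbox{where }\frac{512}{49\pi^2}>1.05.
\]
\end{lemma}
\begin{proof}
Fix $g$ and $\mathbf v$. The solutions $\mathbf m$ of the equation in \eqref{eq:plane}, if any, form a translate of the planar lattice $\mathbf v^\perp\cap\Z^3$. This lattice has covolume $|\mathbf v|$, and its shortest nonzero vector has length $\lambda(\mathbf v)\le|\mathbf v|\le2r$. We count along rows parallel to that vector. The number of solutions with $|\xi+\mathbf m|\le r$ is then at most
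\[
f_g(\mathbf v)+\frac{Cr}{\lambda(\mathbf v)},\qquad f_g(\mathbf v)=\frac{\pi(r^2-g^2|\mathbf v|^2/4)_+}{|\mathbf v|}.
\]

The error terms sum to at most $Cr^2\sum_{|\mathbf v|\le2r}(|\mathbf v|\lambda(\mathbf v))^{-1}$. Vectors with $\lambda(\mathbf v)>r^{1/4}$ contribute $O(r^{7/4})$ to the last sum. The others lie in $O(r^{3/4})$ planes through the origin, and each plane contributes $O(r)$. So the total error is $O(r^{15/4})$.

Let $\mathcal L_g$ be the lattice defined by \eqref{eq:cong}. Its index $q_g$ is the order of $\xi-\frac g2\mathbf 1$ in $(\R/\Z)^3$. Primitive vectors of $\Z^3$ do not lie in $2\mathcal L_g$. We claim that in every cube of $840^3$ integer points, the set $\mathcal L_g\setminus2\mathcal L_g$ has proportion at most
\[
\theta_g=\frac{7}{8\min(q_g,6)}.
\]
If some coordinate of $\xi-\frac g2\mathbf 1$ has order at least $7$, then counting in that direction gives a proportion at most $1/7<7/48$. Otherwise $\mathcal L_g\supset60\Z^3$ and $2\mathcal L_g\supset120\Z^3$, and the proportion is exactly $7/(8q_g)$. This proves the claim.

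We have $\int_{\R^3}f_g=4\pi^2r^4/g^2$. For fixed $g$, an upper Riemann sum over these cubes gives
\[
\sum_{\mathbf v\in\mathcal L_g\setminus2\mathcal L_g}f_g(\mathbf v)\le(\theta_g+o(1))\frac{4\pi^2r^4}{g^2},
\]
uniformly in $\xi$. For every $g$ the left side is at most $Cr^4/g^2$, so we may sum over $g$.

The index $q_g$ depends only on the parity of $g$, and $q_g\ge3$ because $2\xi\notin\Z^3$. If $q_1=3$, then $q_2=6$, since $\frac12\mathbf 1$ has order two. The sums of $g^{-2}$ over odd and even $g$ are $\pi^2/8$ and $\pi^2/24$. Considering the cases $q_1=3$ and $q_1\ge4$, we get
\[
\sum_{g\ge1}\frac{\theta_g}{g^2}\le\frac{7\pi^2}{8}\max\Big(\frac1{24}+\frac1{144},\ \frac1{32}+\frac1{72}\Big)=\frac{49\pi^2}{1152}.
\]
There are $O(r^3)$ diagonal pairs, so $\mathcal E\le(49\pi^4/288+o(1))r^4$. Since $P=\frac{4\pi}3r^3+O(r^2)$, the lemma follows from \eqref{eq:CS}.
\end{proof}

In the plane, \eqref{eq:CS} loses a power of the logarithm when $\xi$ has a small denominator; see \cite{CSS13} for this effect on the square lattice. We use three classical results in that range. Write ${\rm N}(\gamma)=|\gamma|^2$ for $\gamma\in\Z[\ii]$, and let $\phi(\beta)$ be the number of invertible residues modulo $\beta$.
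\begin{enumerate}
\item[(a)] The number of positive sums of two squares up to $y$ is $Ky(\log y)^{-1/2}(1+O(1/\log y))$; see \cite{L08} and \cite[Chapter II.5]{T15}.
\item[(b)] (Siegel--Walfisz theorem for $\Z[\ii]$ \cite{M56}.) Let ${\rm N}(\beta)\le(\log y)^4$ and let $\alpha$ be coprime to $\beta$. The number of prime elements $\varpi\equiv\alpha\pmod\beta$ with ${\rm N}(\varpi)\le y$ is $4\,{\rm Li}(y)/\phi(\beta)+O(y{\rm e}^{-c\sqrt{\log y}})$.
\item[(c)] For $y\ge z\ge2$, the number of positive integers up to $y$ with no prime factor above $z$ is $O(y{\rm e}^{-\log y/(2\log z)})$ \cite[Chapter III.5]{T15}.
\end{enumerate}

\begin{lemma}\label{lem:plane}
As $r\to\infty$, uniformly over $\xi\in\Q^2$ with $2\xi\notin\Z^2$,
\[
D_2(\xi,r)\ge(4-o(1))\frac{Kr^2}{\sqrt{\log r^2}}.
\]
\end{lemma}
\begin{proof}
Let $q$ be the order of $2\xi$ in $(\R/\Z)^2$. It is also the index of $\mathcal L=\{\mathbf v\in\Z^2:2\xi\cdot\mathbf v\in\Z\}$.

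\emph{Case 1: $q\ge\log r$.} By \eqref{eq:cong}, only $\mathbf v\in\mathcal L$ occur in \eqref{eq:plane}. For each of them there are at most $2r/|\mathbf v|$ values of $g$, and then at most $4r/|\mathbf v|$ values of $\mathbf m$. Thus $\mathcal E\le P+8r^2\sum|\mathbf v|^{-2}$, where the sum is over the primitive vectors of $\Z^2$ that lie in $\mathcal L$ and have length at most $2r$.

Two nonparallel vectors of $\mathcal L$ have determinant at least $q$ in modulus. So at most two vectors in the sum have length below $\sqrt q$. For $t\ge\sqrt q$, those of length at most $t$ make angles of at least $q/t^2$ with each other, and there are at most $2\pi t^2/q$ of them. Dyadic summation gives $\sum|\mathbf v|^{-2}\le C(1+q^{-1}\log r)\le C$. By \eqref{eq:CS}, $D_2(\xi,r)\ge cr^2$, which suffices.

\emph{Case 2: $q<\log r$.} Put $X=r^2$. Write $\xi_1+\ii\xi_2=\alpha/\beta$ with coprime Gaussian integers, and let $B={\rm N}(\beta)$. Then $\beta\mid2q$, so $B\le(\log X)^2$. Also $\beta\nmid2$. The quantity $D_2(\xi,r)$ is the number of distinct norms up to $BX$ in the class $\alpha$ modulo $\beta$.

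Let $\mathcal S_\beta$ be the set of norms of elements coprime to $\beta$. For each $h\in\mathcal S_\beta$ fix such an element $\gamma_h$ of norm $h$. Let $z=\exp(\sqrt{\log X})$. Consider the pairs $(h,p)$ with $h\in\mathcal S_\beta$ and $hp\le BX$, where $p\equiv1\pmod4$ is a prime larger than $z$ and than every prime factor of $h$. Let $Z$ be their number. Distinct pairs have distinct products $hp$. The product is a norm in the class of $\alpha$ whenever
\begin{equation}\label{eq:prime}
p={\rm N}(\varpi)\quad\mbox{for some }\varpi\equiv\alpha\gamma_h^{-1}\pmod\beta.
\end{equation}

Since $\beta\nmid2$, the four associates of such a $\varpi$ are pairwise incongruent. So each $p$ accounts for at most two elements $\varpi$ in \eqref{eq:prime}. For fixed $h$, the prime $p$ ranges over an interval contained in $[z,BX/h]$. Result (b) applies at both ends, because $B\le(\log z)^4$. Only $O(\sqrt y)$ prime elements of norm up to $y$ have a norm that is not a prime congruent to $1$ modulo $4$. The number of such rational primes up to $y$ is $\frac12{\rm Li}(y)+O(y{\rm e}^{-c\sqrt{\log y}})$. Therefore, up to an error $O(BXh^{-1}{\rm e}^{-c\sqrt{\log z}})$, at least a proportion $4/\phi(\beta)$ of the pairs with this $h$ satisfy \eqref{eq:prime}. Summing over $h$,
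\begin{equation}\label{eq:DZ}
D_2(\xi,r)\ge\frac{4Z}{\phi(\beta)}-o\Big(\frac X{\sqrt{\log X}}\Big).
\end{equation}

An element of $\mathcal S_\beta\cap[1,BX]$ is a product $hp$ as above unless its largest prime factor is at most $z$ or divides it twice. By (c) and the bound $\sum_{p>z}p^{-2}\le C/z$,
\begin{equation}\label{eq:Z}
Z\ge\#(\mathcal S_\beta\cap[1,BX])-O\big(BX{\rm e}^{-c\sqrt{\log X}}\big).
\end{equation}

Let $\mathcal T$ be the set of norms of the Gaussian primes dividing $\beta$. Its elements are pairwise coprime. A positive sum of two squares that is divisible by none of them lies in $\mathcal S_\beta$. Let $e$ be a product of distinct elements of $\mathcal T$. Then $e\le B$, and the sums of two squares divisible by $e$ are exactly $e$ times the sums of two squares. We have $\log(BX/e)=\log X+O(\log\log X)$ and $\sum_{e\le B}1/e=O(\log\log X)$. Inclusion--exclusion and (a) give
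\[
\#(\mathcal S_\beta\cap[1,BX])\ge\frac{KBX}{\sqrt{\log X}}\bigg(\prod_{t\in\mathcal T}\Big(1-\frac1t\Big)-O\Big(\frac{(\log\log X)^2}{\log X}\Big)\bigg).
\]
The product is at least $\phi(\beta)/B$, and $\phi(\beta)/B\ge\prod_{p\le B}(1-1/p)^2\ge c(\log\log X)^{-2}$. So the right side is at least $(1-o(1))\phi(\beta)KX/\sqrt{\log X}$. Together with \eqref{eq:DZ} and \eqref{eq:Z}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dist}]
We may assume $\ell\ge1$ and $\xi\ne0$. After permuting coordinates, $0<\xi_1<1/2$. For $\ell=1$ the numbers $|\xi+m|$ are distinct, so $D_1(\xi,r)\ge2r-1\ge D_1(r)$ for $r\ge2$. For $\ell=2$, compare Lemma \ref{lem:plane} with \eqref{eq:squares}. For $\ell\ge3$, use only those $\mathbf m$ with $m_i=0$ for $i>3$. For large $r$, uniformly in $\xi$, Lemma \ref{lem:three} then gives
\[
D_\ell(\xi,r)\ge1.05\,(r^2-\ell)\ge r^2+1\ge D_\ell(r).\qedhere
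\]
\end{proof}

\end{document}
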